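# Identifying Graphs and Verifying Graph Programs with Node Sets and Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Wulandari and Plump verify GP 2 graph programs with a first-order logic that includes quantified integer arithmetic. We extend this logic by quantifiers over sets of nodes, the cardinality of such sets and, for graphs with parallel edges, edge multiplicities. Sets of edges are not used. We show that a single formula then defines isomorphism between the current graph and a graph given by an integer code. Hence the logic expresses exactly the isomorphism-invariant arithmetical properties, and edge-set and second-order quantifiers can be eliminated on all finite graphs, however dense.

One consequence needs no arithmetic. There is a constant $q$ such that every finite simple graph is defined up to isomorphism by a monadic second-order sentence of quantifier depth at most $q$, using node sets and atoms $\mathsf{card}(X)=m$.

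For verification, we obtain a partial correctness calculus that is sound and relatively complete for all GP 2 programs and can specify isomorphism between input and output. We also prove that the first-order calculus is not relatively complete.

## 1 Introduction

Hoare calculi for the graph programming language GP 2 were first based on nested graph conditions with expressions [2]. Wulandari and Plump [1] replaced these conditions by first-order formulas, and pointed out two limitations. The calculus appears to be incomplete: a program that duplicates isolated nodes and then deletes them in pairs needs an assertion about the parity of the number of nodes. Moreover, an assertion cannot say that the final graph is isomorphic to the initial one.

Both limitations have the same cause. The arithmetic of the logic can describe the execution of any program on a graph that is coded by an integer. However, no formula says which integers code the current graph. Reading off a code seems to require an order on the nodes, and graphs have none. A quantifier over binary relations could guess an order, but this amounts to full second-order logic.

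In this paper we show that sets of nodes and their sizes are enough. This is not to be expected from known results. A fixed number of node sets holds $O(n)$ bits, whereas an order on $n$ nodes takes about $n\log n$ bits and a dense graph about $n^2$. In plain monadic second-order logic, node sets can replace edge sets on uniformly sparse graphs but not in general [7]. First-order logic with counting needs linear quantifier depth to identify some graphs [10].

Our logic adds node sets, cardinalities and edge multiplicities to the logic of [1]. We obtain the following results.

- One formula $\mathsf{Iso}(n)$ expresses, on all host graphs, that the graph is isomorphic to the graph with code $n$. The definable properties are exactly the isomorphism-invariant arithmetical ones (Theorems 1 and 2).
- Every finite simple graph is identified at a quantifier depth independent of the graph, using node sets and cardinality atoms only (Corollary 1).
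- On simple graphs, second-order quantifiers over nodes can be made monadic if we allow cardinalities and quantification over relations on the ordered numbers $0,\dots,|V|$ (Corollary 2).
- A partial correctness calculus with our formulas is sound and relatively complete for all GP 2 programs, while the calculus SYN of [1] is not relatively complete (Theorems 3 and 4).

The construction does not order the nodes. We show that cardinalities let a node store a number whose size depends on how many nodes it separates. These numbers suffice to define a labelled forest which determines the graph, and to identify that forest.

Section 2 recalls GP 2 and Section 3 defines the logic. Section 4 constructs the isomorphism formula, and Section 5 derives its consequences for expressive power. Sections 6 to 8 give the proof calculus, an example, and the results on soundness and completeness. Related work is discussed in Section 9 and open problems in Section 10.

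## 2 Graph Programs in GP 2

We recall what we need from [1, 5]. A *host graph* is a finite directed graph, possibly with loops and parallel edges. Each node and edge has a label, which is a list of integers and strings, and one of finitely many marks. Nodes may be roots.

Commands are built from calls of finite sets $\mathcal R$ of rule schemata and from `break`, using `;`, `or`, `if`, `try` and the loop `!`. We expand procedures, fill omitted branches with `skip`, and regard `skip` and `fail` as rule set calls. As usual, each `break` of a program lies in a loop. If it lies in the condition of a branching command, then so does that loop.

A graph $H$ is a *result* of $P$ on $G$ if $\langle P,G\rangle\to^+H$, and a *break result* if $\langle P,G\rangle\to^*\langle\mathtt{break},H\rangle$. Executions may also fail or diverge.

- A call of $\mathcal R$ applies one of its rules, and fails if none is applicable.
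- The command `if C then P else Q` may run $P$ on $G$ if $C$ has a result on $G$, and may run $Q$ on $G$ if $C$ can fail on $G$. The `try` command differs by running $P$ on the result of $C$.
- The loop $P!$ repeats $P$. It returns either a graph on which $P$ was started and failed, or a break result of $P$.

We number the host graphs effectively as $G_0,G_1,\dots$, so that each isomorphism class occurs. Rule application is decidable and the transition relation is generated by finitary inference rules. Hence results, break results and failure are recursively enumerable relations on codes. They are invariant under isomorphism.

## 3 Formulas with Node Sets and Counting

The formulas of [1] quantify over nodes, edges and typed labels. They can refer to sources, targets, labels, marks, roots and degrees. They also have concatenation, length, and integer arithmetic including multiplication. Label quantifiers range over all values, whether or not these occur in the graph.

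**Definition 1 (Formulas).** We extend the formulas of [1] by

1. variables $X$ for sets of nodes, with quantifiers and atoms $x\in X$;
2. the integer term $\mathsf{card}(X)$ for the size of $X$;
3. the integer term $\mathsf{mult}(e)$ for the number of edges with the same source, target, label and mark as the edge $e$. □

On graphs without parallel edges, $\mathsf{mult}$ is constantly 1 and can be omitted.

A *datum* is an integer or a finite tuple, set or multiset of data. We write data as strings, with the members of sets and multisets sorted, and identify these strings with natural numbers. In particular, data are linearly ordered. Throughout, $V$ denotes the set of nodes.

**Definition 2 (Definability).** A relation or data-valued function, with nodes, node sets and data as arguments, is *definable* if one formula defines it in all host graphs. The formula may have additional free variables for node sets, called *parameters*. A *colouring* is a data-valued function on $V\times V$. □

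**Lemma 1.** *The following are definable.*

(a) *Every arithmetical relation on data.*

(b) *The multiset of values of a definable function on a definable set of nodes or of pairs of nodes. Hence so are the set of these values, their sum, and the least of the most frequent values.*

(c) *Connectedness and distance in a definable undirected graph on $V$. Given a definable node labelling, also the lexicographically least sequence of labels along a shortest path from $u$ to $v$.*

(d) *A colouring $\chi_G$, computable from $G$, such that $G\cong H$ if and only if $(V_G,\chi_G)\cong(V_H,\chi_H)$.*

*Proof.* (a) The logic contains first-order arithmetic.

(b) A datum $M$ is the required multiset if and only if, for every datum $a$, the multiplicity of $a$ in $M$ is the cardinality of the set of relevant nodes with value $a$. For pairs, apply this twice.

(c) A set is connected if every division into two non-empty parts is crossed by an edge. The smallest connected sets containing $u$ and $v$ are the node sets of the shortest paths. The position of a node on such a path is its distance from $u$.

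(d) Position $i$ of a list $x$ holds the atom $a$ if $x=y:a:z$ for some lists $y,z$ with $\mathsf{length}(y)=i$. The same works for strings, and there are finitely many characters. So the datum describing a label is definable. Let $\chi_G(u,v)$ consist of the label, mark and rootedness of $u$ and the multiset of pairs (label, mark) of the edges from $u$ to $v$. The multiplicities are given by $\mathsf{mult}$. □

## 4 Constructing an Isomorphism Formula

In this section we construct a formula that compares a definable colouring with a matrix given as a datum. The comparison passes through labelled forests. Forests are rooted and unordered, and each node counts as its own ancestor. We write $\mathrm{anc}(u,w)$ for the number of common ancestors of $u$ and $w$.

**Definition 3 (Forest model).** A *forest model* of a colouring $\chi$ is a forest on $V$ with a data-valued labelling $\lambda$ such that, for all $u,w,w'$,
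$$\lambda(w)=\lambda(w')\ \text{ and }\ \mathrm{anc}(u,w)=\mathrm{anc}(u,w')\quad\text{imply}\quad\chi(u,w)=\chi(u,w').\qquad\square$$

**Example 1.** Let $\chi$ be the adjacency matrix of a simple undirected graph. A depth-first forest is a forest model if each node is labelled with its depth and the depths of its adjacent ancestors. In a large clique this forest is a path, which a fixed number of node sets cannot define. The clique has another model, in which all nodes are roots with the same label.

Section 4.1 shows how nodes store numbers, and Section 4.2 uses this to identify labelled forests. Sections 4.3 to 4.6 construct a definable forest model. Section 4.7 combines the two.

### 4.1 From Node Sets to Stored Numbers

**Definition 4 (Exceptions).** Let $\chi$ be a colouring. The *row* of $u$ is the function $w\mapsto\chi(u,w)$. For $B\subseteq V$, let $\mathcal P(B)$ be the coarsest partition of $V$ on whose classes the rows of all $b\in B$ are constant.

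Given a partition, the *default* of $u$ on a class $C$ is the least of the most frequent values of its row on $C$. A node $w$ is an *exception* of $u$ if $\chi(u,w)$ differs from the default of $u$ on the class of $w$. □

Refining the partition cannot increase the number of exceptions of a node. Given an enumeration $b_1,\dots,b_n$ of $V$, let $\varepsilon(b_i)$ be the number of exceptions of $b_i$ in $\mathcal P(\{b_1,\dots,b_{i-1}\})$.

**Lemma 2 (Storage).** *For every definable colouring and integer $\gamma\ge1$ there is a formula with parameters that has the following property. For every graph, every enumeration of $V$ and every $f\colon V\to\mathbb N$ with $f(b)<(\varepsilon(b)+2)^\gamma$ for all $b$, the formula defines $f$ for some values of the parameters.*

Note that the formula has no access to the enumeration.

*Proof.* We give each node private pairs of nodes, and then use these pairs to set a number that the node can read.

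*Splits.* Process $b_1,\dots,b_n$ in order. For $b_i$, divide each current class by the values of its row, removing the non-default parts one at a time. Each step splits a set into the removed part $A$ and the rest $A'$, where $|A|\le|A'|$. We say that $b_i$ *owns* this split. The splits form a binary hierarchy on $V$. The sizes $|A|$ of the splits owned by $b_i$ add up to $\varepsilon(b_i)$.

The splits inside a set of size $s$ of the hierarchy satisfy $\sum\sqrt{|A|}\le2(s-\sqrt s)$. This follows by induction, because $a\le a'$ implies
$$\sqrt a+\sqrt{a'}-\sqrt{a+a'}\ \ge\ (2-\sqrt2)\sqrt a\ \ge\ \tfrac12\sqrt a .$$
There are fewer than $s$ such splits, so $\sum\lceil\sqrt{|A|}\,\rceil\le3s$.

*Switches.* For each split we choose $\lceil\sqrt{|A|}\,\rceil$ pairs in $A\times A'$, called *switches*, with repetitions allowed. This can be done so that each node is used at most seven times. Work from the bottom of the hierarchy. When we reach $(A,A')$, the nodes of $A$ have been used at most $6|A|$ times in total, so there is room for $|A|$ further uses. The same holds for $A'$.

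A switch belongs to the owner of its split. A node $b$ owns $\sigma\ge\sqrt{\varepsilon(b)}$ switches. The row of $b$ differs at the two ends of each of them, while the rows of all earlier nodes agree there.

*Reading.* Give each switch two values $\xi,\eta\in\{-1,0,1\}$. Starting from $x=y=0$, a switch $(u,v)$ adds $\xi$ to $x(u)$ and $-\xi$ to $x(v)$. It adds $\eta$ and $-\eta$ to $y(u)$ and $y(v)$ in the same way. The functions $x,y\colon V\to\{-7,\dots,7\}$ are coded by eight parameters. Put
$$x_b(a)=\sum_{w:\,\chi(b,w)=a}x(w),\qquad y_b(a)=\sum_{w:\,\chi(b,w)=a}y(w),\qquad \mathrm{Read}(b)=\sum_a x_b(a)\,y_b(a).$$
By Lemma 1, Read is definable. Switches of nodes later than $b$ cancel in $x_b$ and $y_b$. So we can fix the switch values in the order of the enumeration without disturbing earlier readings.

*Writing.* Suppose $\varepsilon(b)\ge9$, so that $\sigma\ge3$. Let $r\ge1$ be maximal with $3^r\le2\sigma/3+1$. We claim that $\mathrm{Read}(b)$ can be given any residue modulo $3^r$.

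The *slope* of a switch $(u,v)$ of $b$ is $y_b(\chi(b,u))-y_b(\chi(b,v))$. The switch's own value $\eta$ contributes $2\eta$ to its slope. Hence, if the values $\eta$ of the switches of $b$ are independent and uniform, each slope is non-zero modulo 3 with probability $2/3$. Fix these values so that at least $2\sigma/3\ge3^r-1$ slopes are units modulo $3^r$.

Now $\mathrm{Read}(b)$ is a constant plus the sum of $\xi\cdot\text{slope}$ over the switches of $b$. If $S$ is a non-empty proper subset of $\mathbb Z/3^r$ and $z$ is a unit, then $S\cup(S+z)$ is larger than $S$. So the subset sums of $3^r-1$ units cover all residues, and a choice of values $\xi\in\{0,1\}$ proves the claim.

*Decoding.* Maximality of $r$ gives $\sigma<3^{r+2}/2\le3^{3r}/2$, and so $\varepsilon(b)+2\le3^{6r}$. Use $6\gamma+1$ independent copies of $(x,y)$. In the first copy make $\mathrm{Read}(b)\equiv3^{r-1}\pmod{3^r}$. The formula recovers $r$ from the exponent of 3 in this number. In the other copies store the digits of $f(b)$ in base $3^r$.

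Finally, nodes with $\varepsilon(b)<9$ have $f(b)<10^\gamma$. Further parameters mark these nodes and give their values directly. □

We let the formula return 0 wherever decoding fails, so that it defines a function for all parameter values.

### 4.2 From Stored Numbers to Forest Isomorphism

Let $\Phi$ be a labelled forest. For a node $v$, let $s(v)$ be the size of its subtree and $\Phi_v$ the forest of its proper descendants. The *profile* of $v$ consists of its label, the number $s(v)$, and the set of labels in its subtree.

**Definition 5 (Tests).** A *test* is a tuple $(\pi,p,m,\tau_1,\dots,\tau_h)$, defined inductively. Here $\pi$ is a profile with some size $s$, the numbers $p,m$ are natural, the $\tau_i$ are tests, and $0\le h\le\min(p,2s^2)$.

A forest $\Phi$ *passes* the test if it has exactly $p$ roots with profile $\pi$ and, for at least $m$ of these roots $v$, the forest $\Phi_v$ passes some $\tau_i$. □

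The bound on $h$ will allow a node to store the index of a subtest.

**Lemma 3.** *For any two non-isomorphic labelled forests with at most $n$ nodes each, some test is passed by exactly one of them. It can be chosen to consist of at most $n+1$ tuples and to use only profiles of the two forests.*

*Proof.* We use induction on $n$. If the numbers of roots with some profile $\pi$ differ, take $(\pi,p,0)$, where $p$ is one of these numbers.

Otherwise there is a profile $\pi$, of size $s$, such that both forests have $p$ trees with this root profile but the multisets of their isomorphism types differ. Let $g(T)$ be the difference of the two multiplicities of such a type $T$, and let $S=\{T:g(T)\ne0\}$. A tree with profile $\pi$ is determined by a parent function on $s$ nodes and a labelling from a given set of at most $s$ labels. Hence $|S|\le\min(2p,s^{2s})$.

Distinct members of $S$ have non-isomorphic forests below their roots, so by induction some test separates these forests. Starting from $S$, repeatedly choose a test that divides the current set, and keep the smaller part. After $h\le\log_2|S|\le\min(p,2s^2)$ steps one type $T_0$ remains. No other member of $S$ has the same outcomes as $T_0$ on the chosen tests $\tau_1,\dots,\tau_h$.

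Let $f_i(T)$ be 1 if the forest below the root of $T$ fails $\tau_i$, and 0 otherwise. On $S$, the indicator function of $T_0$ is a product of factors $f_i$ or $1-f_i$. Expanding this product and using $g(T_0)\ne0$, we find $I\subseteq\{1,\dots,h\}$ with
$$\sum_{T\in S}g(T)\prod_{i\in I}f_i(T)\ne0 .$$
So the two forests differ in the number of roots $v$ with profile $\pi$ for which the forest below $v$ fails all $\tau_i$ with $i\in I$. Both forests have $p$ roots with this profile, so they also differ in the number for which one of these tests is passed. Let $m$ be the larger of these last two numbers.

Then $(\pi,p,m,(\tau_i)_{i\in I})$ separates the forests. Each subtest has at most $s$ tuples, so the total is at most $1+ps\le n+1$. □

**Lemma 4.** *Let formulas for the ancestor relation and the labelling of a forest $\Phi$ on $V$ be given. Then the relation "$\Phi$ is isomorphic to the labelled forest described by the datum $\Psi$" is definable.*

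*Proof.* By Lemma 3, $\Phi\cong\Psi$ holds if and only if both pass the same tests. Whether $\Psi$ passes a test is decidable. It remains to define "$\Phi$ passes $\tau$".

Add a virtual parent $\bot$ of all roots. A *witness* is a function $i\colon V\to\mathbb N$ with the following properties, where $W=\{v:i(v)>0\}$.

1. The set $W$ is closed under ancestors in $\Phi$.
2. Put $\tau(\bot)=\tau$. For $v\in W$, let $\tau(v)$ be the $i(v)$-th subtest of the test of its parent. All these subtests exist.
3. If $v\in W\cup\{\bot\}$ and $\tau(v)=(\pi,p,m,\dots)$, then $v$ has exactly $p$ children with profile $\pi$, and its children in $W$ are $m$ of these.

By induction on $\tau$, a witness exists if and only if $\Phi$ passes $\tau$. Given a formula for $i$, the three properties are definable. Indeed, depths and profiles are definable by Lemma 1, and $\tau(v)$ is computable from $\tau$ and the set of pairs $(\text{depth of }u,\ i(u))$ for the ancestors $u$ of $v$.

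We show that one formula with parameters defines every witness. Colour $(v,w)$ with 1 if $v$ is an ancestor of $w$, and with 0 otherwise. Take two enumerations of $V$ by increasing depth that order the nodes of each depth in opposite ways.

Suppose $v$ has a sibling $v'$ with $s(v')=s(v)$. In one enumeration $v$ precedes $v'$. There, each node before $v$ is an ancestor of all or of none of the nodes in the two subtrees. So both subtrees lie in one class, and $\varepsilon(v)\ge s(v)$. Thus $i(v)\le2s(v)^2<(\varepsilon(v)+2)^3$. If $v$ has no such sibling, then $i(v)\le1$ by the bound $h\le p$.

Hence $i$ is the sum of two functions that can be stored by Lemma 2. The required formula says that some parameter values define a witness in this way. □

### 4.3 From a Colouring to Levels

In Sections 4.3 to 4.6 we assume that $V\ne\emptyset$ and that $\chi$ is definable and *normal*. This means that
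$$\chi(u,w)=(\delta_{uw},\ \chi_0(u,w),\ \chi_0(w,u))$$
for some colouring $\chi_0$, where $\delta_{uw}$ is 1 for $u=w$ and 0 otherwise. Thus $\chi(u,w)$ and $\chi(w,u)$ determine each other, and the row of $u$ separates $u$ from all other nodes.

Let $k_1\le\dots\le k_N$ be the sequence in which each $k\in\{1,\dots,|V|\}$ occurs $4k^2$ times. Then $k_t\le t\le4k_t^3$. We choose node sets $B_N,B_{N-1},\dots,B_1$ in *rounds*, counting downwards. For $0\le t\le N$ put
$$\mathcal P_t=\mathcal P(B_{t+1}\cup\dots\cup B_N).$$
We write $[w]_t$ for the class of $w$, $\mathrm{def}_t(u,C)$ for a default, and $\mathrm{Exc}_t(u)$ for the set of exceptions in this partition.

**Definition 6 (Round $t$).** Let $k=k_t$. A class of $\mathcal P_t$ is *small* if it has at most $3k$ nodes, and *large* otherwise. A *candidate* is a node $b$ with $|\mathrm{Exc}_t(b)|=k$. Its *zone* $Z_t(b)$ is the union of $\mathrm{Exc}_t(b)$ and all small classes that meet $\mathrm{Exc}_t(b)$.

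We choose an inclusion-maximal set $B_t$ of candidates such that

1. their zones are pairwise disjoint, and
2. every large class has more than $2k$ nodes outside $Z_t=\bigcup_{b\in B_t}Z_t(b)$. □

A zone has at most $3k^2$ nodes. The definition has two further immediate consequences.

- **(Z1)** The row of $b\in B_t$ splits a small class if and only if that class lies in $Z_t(b)$.
- **(Z2)** If $C$ is large, then $C\setminus Z_t$ is a class of $\mathcal P_{t-1}$. Every other class of $\mathcal P_{t-1}$ inside $C$ has at most $k$ nodes.

A chosen node has no exceptions afterwards, so the sets $B_t$ are disjoint. The *level* $\ell(v)$ is $t$ if $v\in B_t$, and 0 if $v$ is never chosen.

**Lemma 5.** (a) *For $t\ge1$, every node has at most $k_t$ exceptions in $\mathcal P_t$. All classes of $\mathcal P_0$ are singletons.*

(b) *For each fixed polynomial $p$, one formula with parameters can define every $f\colon V\to\mathbb N$ with $f(v)\le p(\ell(v))$ for all $v$. In particular, $\ell$ is definable with parameters.*

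*Proof.* (a) Initially each node has at most $|V|$ exceptions. Suppose each node has at most $k$ exceptions when the rounds with $k_t=k$ begin, and suppose $u$ still has $k$ exceptions after them. Then $u$ is a candidate in all these $4k^2$ rounds and is never chosen.

Let $E$ be the set of exceptions of $u$ at the start of these rounds. For every later class $C$, the row of $u$ is constant on $C\setminus E$. So a class that contains an exception of $u$ meets $E$, and the exceptions of $u$ in a large class belong to $E$. We show that each round decreases
$$\sum_{w\in E}\min\big(|[w]_t|,\ 3k+1\big).$$
This is a contradiction, since the sum stays between $k$ and $3k^2+k$.

No summand increases. By maximality of $B_t$, adding $u$ would violate condition 1 or 2 of Definition 6.

Suppose first that $w\in Z_t(u)\cap Z_t(b)$ for some $b\in B_t$. If $[w]_t$ is small, then it meets $E$ and is split by $b$, so a summand decreases. If $[w]_t$ is large, then $w\in E$, and the new class of $w$ has at most $k$ nodes by (Z2).

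Otherwise $Z_t(u)$ is disjoint from $Z_t$, and some large class $C$ has at most $2k$ nodes outside $Z_t\cup Z_t(u)$. Then there is a node $w\in C\cap Z_t(u)\subseteq E$. Its new class $C\setminus Z_t$ has at most $3k$ nodes, so again a summand decreases.

This proves the bound by downward induction on $k$. In $\mathcal P_0$ no node has an exception. Since $\chi$ is normal, all classes are singletons.

(b) Enumerate $V$ by decreasing level, and let $b\in B_t$. The partition given by the nodes before $b$ arises from $\mathcal P_t$ by using some other members of $B_t$. These do not split the small classes in $Z_t(b)$. In a large class $C$, they leave $C\setminus Z_t$ and $C\cap\mathrm{Exc}_t(b)$ within one class, on which the default of $b$ is unchanged. Hence $\varepsilon(b)=k_t$.

Therefore $\ell(v)\le4\varepsilon(v)^3$ for all $v$, and Lemma 2 applies with a constant $\gamma$ that depends only on $p$. □

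### 4.4 From Levels to Pieces

We next extract a graph whose degrees are controlled by the levels.

**Definition 7 (Irregular pairs).** Write $w\approx_tw'$ if $[w]_t=[w']_t$ and the two nodes have the same default on every class of $\mathcal P_t$.

Let $t\ge1$. For $\approx_t$-classes $A$ and $A'$, a pair in $A\times A'$ is *irregular* if its colour differs from the least of the most frequent colours on $A\times A'$. The undirected graph $F_t$ joins distinct nodes $u,w$ if $(u,w)$ or $(w,u)$ is irregular. A node is *active* in round $t$ if its distance from $Z_t$ in $F_t$ is at most 1. □

**Lemma 6.** *Let $t\ge1$ and $k=k_t$.*

(a) *The graph $F_t$ has maximum degree at most $6k$.*

(b) *If $w\approx_tw'$ and neither node is active in round $t$, then $w\approx_{t-1}w'$.*

*Proof.* (a) Let $A$ be a $\approx_t$-class. The function $g(w)=\mathrm{def}_t(u,[w]_t)$ is the same for all $u\in A$. It is constant on $\approx_t$-classes and differs from each row of $A$ in at most $k$ places. On each block $A\times A'$, a most frequent colour occurs at least as often as the value of $g$. So $A\times V$ contains at most $k|A|$ irregular pairs, and some row of $A$ contains at most $k$.

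Two rows of $A$ differ in at most $2k$ places. Hence each $u$ is the first entry of at most $3k$ irregular pairs. The argument works for any choice of a most frequent colour in each block. By normality it therefore gives the same bound for second entries.

(b) Neither node is an exception of a member of $B_t$, so $[w]_{t-1}=[w']_{t-1}$. Let $C'$ be a class of $\mathcal P_{t-1}$ inside the class $C$ of $\mathcal P_t$. We show that $w$ and $w'$ have the same default on $C'$.

This is given if $C'=C$. If $C'\subseteq Z_t$, then no pair $(w,x)$ or $(w',x)$ with $x\in C'$ is irregular, so the two rows agree on $C'$. In the remaining case, (Z1) and (Z2) show that $C$ is large and $C'=C\setminus Z_t$. This set has more than $2k$ nodes, while each of $w,w'$ has at most $k$ exceptions. So both keep their common default from $C$. □

**Definition 8 (Pieces).** Let $V_t=\{v:\ell(v)\le t\}$. For every $t\ge1$, the undirected graph $\Gamma$ joins each $b\in B_t$ to all other nodes of $V_t$ at distance at most 2 from $Z_t(b)$ in $F_t$.

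For $0\le t\le N$, a *$t$-piece* is a connected component of the induced subgraph $\Gamma[V_t]$. We regard $V$ as the only $(N+1)$-piece. Let $j(u,w)$ be the least $t$ such that $u$ and $w$ lie in a common $t$-piece. □

A ball of radius 2 in $F_t$ has at most $43k_t^2$ nodes. So round $t$ creates at most $129k_t^4$ edges from each $b\in B_t$. Since the zones are disjoint, it creates at most $43k_t^2$ edges to any one node. An edge created in round $t$ has an end of level $t$. Using $k_t\le t$, we obtain that
$$\Gamma[V_t]\ \text{ has maximum degree at most }\ D_t=200(t+1)^4.\tag{1}$$

### 4.5 From Pieces to Names

A piece may be arbitrarily large compared with its level, so its nodes cannot simply store distinct numbers. Instead we name them by paths.

We use the Lovász Local Lemma in the following form [12, Lemma 5.1.1]. Let finitely many events $E_i$ depend on independent random variables, and write $i\sim i'$ if $i\ne i'$ and the two events share a variable. If there are $x_i\in[0,1)$ with $\Pr(E_i)\le x_i\prod_{i'\sim i}(1-x_{i'})$ for all $i$, then some outcome avoids all the events.

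**Lemma 7.** *There is a data-valued function $\nu$ on $V$, definable with parameters by a fixed formula, that is injective on the nodes of level $t$ in each $t$-piece.*

*Proof.* Put $\theta_t=1/(8(t+1)^2D_t)$ and $M_t=8\theta_t^{-6}$. We write $\theta(v)$ and $M(v)$ for the values at $t=\ell(v)$. Give each node an independent uniform *tag* in $\{1,\dots,M(v)\}$.

A *fork* is a simple path $y_m\cdots y_1\,y_0\,y'_1\cdots y'_m$ in $\Gamma$ such that $m\ge1$, $\ell(y_i)=\ell(y'_i)$ for $1\le i\le m$, and $\ell(y_0)\le\ell(y_m)$. It is *bad* if $y_i$ and $y'_i$ have the same tag for all $i$. A fork $Y$ is bad with probability
$$\prod_{v\in Y\setminus\{y_0\}}M(v)^{-1/2}\ \le\ \prod_{v\in Y}M(v)^{-1/3}\ =\ 2^{-|Y|}x_Y,\qquad\text{where } x_Y=\prod_{v\in Y}\theta(v)^2 .$$
The inequality holds because the two ends each supply a spare factor $M(y_m)^{-1/6}$, and $M(y_0)\le M(y_m)$.

Give an edge $uw$ the weight $\theta(u)\theta(w)$. By (1), a node $u$ has at most $D_sD_{\ell(u)}$ neighbours of level $s$. So the edges at $u$ have total weight at most
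$$\theta(u)D_{\ell(u)}\sum_{s\ge0}\theta_sD_s\ <\ \tfrac18\cdot\tfrac14=\tfrac1{32}.$$
The number $x_Y$ is at most the product of the edge weights of $Y$. A path through $v$ consists of two walks from $v$, not both empty. Hence
$$\sum_{Y\ni v}x_Y\ \le\ (32/31)^2-1\ <\ \tfrac12 .$$
It follows that the product of $1-x_{Y'}$ over the forks $Y'$ that meet $Y$ is at least $2^{-|Y|}$. By the Local Lemma we can fix the tags so that no fork is bad. Since $M_t$ is a polynomial in $t$, Lemma 5(b) stores these tags.

One further parameter marks a node of level $t$ in each $t$-piece that has such a node. For $z$ of level $t$, consider the shortest paths in $\Gamma[V_t]$ from the marked node of level $t$ in its piece to $z$. Let $\nu(z)$ be the lexicographically least sequence of pairs (level, tag) along such a path.

Suppose $z\ne z'$ have level $t$, lie in one $t$-piece, and have the same name. Take paths $p_0\cdots p_d$ and $p'_0\cdots p'_d$ that give this name, and let $i$ be maximal with $p_i=p'_i$. Nodes with different indices have different distances from $p_0$. So $p_d\cdots p_i\cdots p'_d$ is a simple path, and hence a bad fork. This is a contradiction.

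It remains to check definability. We have $\mathcal P_t=\mathcal P(\{b:\ell(b)>t\})$, so this partition is defined directly from $\ell$, with $t$ as an integer argument. No recursion over the rounds is needed. Defaults, zones, $\approx_t$, $F_t$, active nodes, $\Gamma$, pieces and $\nu$ are then obtained by a fixed number of applications of Lemma 1. □

### 4.6 From Names to a Forest Model

For a node $x$ and $0\le t\le N$, put
$$\kappa_t(x)=\{(\ell(b),\nu(b),\chi(b,x)) : \ell(b)>t\text{ and }x\text{ lies in the }\ell(b)\text{-piece of }b\}.$$

**Lemma 8.** *If $x,x'$ lie in one $(t+1)$-piece and $\kappa_t(x)=\kappa_t(x')$, then $[x]_t=[x']_t$.*

*Proof.* Otherwise there are a round $s>t$ and a node $b\in B_s$ such that $[x]_s=[x']_s$ and $\chi(b,x)\ne\chi(b,x')$. One of $x,x'$ is in $\mathrm{Exc}_s(b)$. It has level at most $s$, so it equals $b$ or is adjacent to $b$ in $\Gamma[V_s]$. Thus both nodes lie in the $s$-piece of $b$. In that piece, $b$ is the only node with level $s$ and name $\nu(b)$. Hence $\kappa_t(x)\ne\kappa_t(x')$. □

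**Definition 9 (Labels).** The label $\lambda(w)$ consists of $\ell(w)$, $\nu(w)$, $\kappa_0(w)$, the set of rounds in which $w$ is active, and the set
$$\{(t,\ \kappa_t(x),\ \mathrm{def}_t(w,[x]_t)) : 0\le t\le N,\ x\text{ and }w\text{ lie in one }(t+1)\text{-piece}\}.\qquad\square$$

Membership in each of these finite sets is definable, so $\lambda$ is definable with parameters. Note that $\kappa_0(w)$ determines every $\kappa_t(w)$.

**Lemma 9.** *If $\lambda(w)=\lambda(w')$ and $j(u,w)=j(u,w')$, then $\chi(u,w)=\chi(u,w')$.*

*Proof.* Fix $w\ne w'$ with equal labels. We use downward induction on $j=j(u,w)$. Let $K$ be the $j$-piece containing $u$, $w$ and $w'$. The nodes $w,w'$ have the same level and name, so by Lemma 7 their level is less than $j$. In particular $j\ge1$.

We first show that $w\approx_{j-1}w'$. Lemma 8 gives $[w]_{j-1}=[w']_{j-1}$. Let $C$ be a class of $\mathcal P_{j-1}$.

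- Suppose $C$ contains a node $x\in K$. As the labels are equal, there is $x'\in K$ with $\kappa_{j-1}(x')=\kappa_{j-1}(x)$ and $\mathrm{def}_{j-1}(w',[x']_{j-1})=\mathrm{def}_{j-1}(w,C)$. By Lemma 8, $[x']_{j-1}=C$.
- Suppose $C$ is disjoint from $K$. This cannot happen for $j=N+1$. Every $x\in C$ satisfies $j(x,w)=j(x,w')>j$, so $\chi(x,w)=\chi(x,w')$ by induction. By normality, the rows of $w$ and $w'$ agree on $C$.

In both cases the defaults on $C$ agree, so $w\approx_{j-1}w'$.

The nodes $w,w'$ are active in the same rounds, and $\approx_0$ is equality by Lemma 5(a). So by Lemma 6(b) they are active in some round $t\le j-1$. For the largest such $t$, the same lemma gives $w\approx_tw'$.

Now suppose $\chi(u,w)\ne\chi(u,w')$. The class $[w]_t$ contains both $w$ and $w'$, so $w,w'\in V_t$. The row of $u$ splits this class, so $u\in V_t$ as well.

The pairs $(u,w)$ and $(u,w')$ lie in the same block of $\approx_t$-classes, so one of them is irregular, say $(u,w)$. As $w$ is active, it is at distance at most 1 from some zone $Z_t(b)$ in $F_t$, where $b\in B_t$. Then $u$ is at distance at most 2 from this zone. Thus $u$ and $w$ both lie in the $t$-piece of $b$, which contradicts $j(u,w)=j>t$. □

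**Lemma 10.** *For every definable normal colouring there are fixed formulas that, in each non-empty graph, define a forest model of the colouring for some parameter values.*

*Proof.* Call $b$ an ancestor of $w$ if $w$ lies in the $\ell(b)$-piece of $b$ and, in addition, $\ell(w)<\ell(b)$ or $\nu(b)\le\nu(w)$. Pieces are nested, and names are distinct among the nodes of level $t$ in a $t$-piece. So this definable relation is a partial order in which the ancestors of each node form a chain. It is therefore the ancestor relation of a forest.

If $j(u,w)=N+1$, then $u$ and $w$ have no common ancestor. Otherwise, let $j=j(u,w)$. By minimality of $j$, their common $j$-piece contains a node of level $j$. The one with the least name is a common ancestor, and no node of lower level is. So $j$ is the level of the deepest common ancestor.

The common ancestors form an initial segment of the ancestors of $u$. Hence $\mathrm{anc}(u,w)=\mathrm{anc}(u,w')$ implies $j(u,w)=j(u,w')$. By Lemma 9, this forest with the labelling $\lambda$ is a forest model. □

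### 4.7 From Forest Models to Isomorphism

**Theorem 1 (Isomorphism formula).** *For every definable colouring $\chi_0$, the relation "$(V,\chi_0)$ is isomorphic to the square matrix $A$" is definable, with the datum $A$ as argument. In particular, there is a formula $\mathsf{Iso}(n)$, whose only free variable is the integer variable $n$, such that for all host graphs $G$ and all $n\ge0$,*
$$G\models\mathsf{Iso}(n)\quad\text{if and only if}\quad G\cong G_n .$$

*Proof.* The case $V=\emptyset$ is expressed directly. Otherwise, let $\chi$ and $\chi'$ be the normal colourings obtained from $\chi_0$ and $A$. Given a forest model of $\chi$, extend its labels to
$$\lambda^+(u)=\big(\lambda(u),\ \{(\mathrm{anc}(u,w),\lambda(w),\chi(u,w)):w\in V\}\big),$$
and do the same for forest models of $\chi'$. Our formula states that there are parameter values and a datum $\Psi$ such that

1. the formulas of Lemma 10 define a forest model $\Phi$ of $\chi$;
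2. $\Psi$ describes a forest model of $\chi'$;
3. $\Phi$ and $\Psi$, with their extended labels, are isomorphic.

Condition 1 is definable directly from Definition 3. Condition 2 is decidable, and condition 3 is definable by Lemma 4.

If the colourings are isomorphic, take the parameters of Lemma 10 and let $\Psi$ be the image of $\Phi$. All three conditions hold.

Conversely, let $h$ be an isomorphism as in condition 3, and let $u,w\in V$. The triple $(\mathrm{anc}(u,w),\lambda(w),\chi(u,w))$ occurs in the extended label of $h(u)$. So some node $z$ of $\Psi$ has the same label as $h(w)$ and satisfies
$$\mathrm{anc}(h(u),z)=\mathrm{anc}(h(u),h(w)),\qquad\chi'(h(u),z)=\chi(u,w).$$
Since $\Psi$ is a forest model, $\chi'(h(u),h(w))=\chi(u,w)$. Thus $h$ is an isomorphism of the colourings.

For $\mathsf{Iso}(n)$, take the colouring of Lemma 1(d) and compute $A$ from $n$. □

## 5 Expressive Power of the Formulas

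A relation between host graphs and integers is *arithmetical* if the corresponding relation on codes is definable in first-order arithmetic.

**Theorem 2 (Expressiveness).** *A relation between a host graph and integers $\bar z$ is definable by a formula with free variables $\bar z$ if and only if it is arithmetical and invariant under graph isomorphism. Both translations are effective.*

*Proof.* On a coded graph, quantifiers over nodes, edges, node sets and labels become quantifiers over integers, and atoms become decidable relations. So every formula defines an arithmetical relation, which is clearly invariant. Conversely, if the arithmetic formula $\alpha(n,\bar z)$ defines an invariant relation on codes, take $\exists n\ge0\,(\mathsf{Iso}(n)\wedge\alpha(n,\bar z))$. □

The first translation also works for quantifiers over edge sets and over relations of any arity on nodes and edges. So these quantifiers can be eliminated effectively from closed formulas.

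The following corollaries concern finite simple graphs. For these we apply Theorem 1 to the adjacency matrix. The resulting formula refers to the graph only through adjacency, equality, membership and $\mathsf{card}$, and needs no labels other than integers.

**Corollary 1 (Bounded depth).** *There is a constant $q$ such that every finite simple graph is defined up to isomorphism by a sentence of quantifier depth at most $q$. The sentence quantifies only over nodes and node sets. Its atoms are adjacency, equality, membership, and $\mathsf{card}(X)=m$ for constants $m$.*

*Proof.* Let the graph have $n$ nodes. Substitute its adjacency matrix for $A$ in the formula of Theorem 1, and replace each integer quantifier by a disjunction or conjunction over all integers. On graphs with $n$ nodes, each arithmetic atom is now equivalent to a Boolean combination of atoms $\mathsf{card}(X)=m$ with $m\le n$.

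There are finitely many such atoms in the variables of the formula. By induction on the depth, there are finitely many inequivalent formulas of each depth. So all the disjunctions and conjunctions can be made finite. Finally, add the conjunct that there are exactly $n$ nodes. The depth does not depend on the graph. □

The next corollary shows that the construction does not depend on huge integers. We use the theorem of Fagin and Stockmeyer that second-order logic defines exactly the properties of finite structures in the polynomial hierarchy [16].

**Corollary 2 (Second-order logic).** *Extend each finite simple graph by a second sort $\{0,\dots,|V|\}$ with its order. Allow quantifiers over nodes, node sets, numbers, and relations of any arity on numbers, with $\mathsf{card}$ as the only link between the sorts. This logic defines exactly the second-order properties of graphs.*

*Proof.* Every sentence of this logic can be evaluated in the polynomial hierarchy, and so defines a second-order property.

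For the converse, consider the formula of Theorem 1 on a graph with $n\ge1$ nodes, treating the relations on data as atoms. For all parameter values, the readings and stored numbers of Lemma 2 are bounded by a polynomial in $n$, and so is $N$. Names, labels, profiles and the multisets of Lemma 1 are nested to a fixed depth and have polynomially many entries. Hence they have polynomial length.

The datum $\Psi$ can be restricted to polynomial length because it may be taken to be a copy of $\Phi$. Given this restriction, tests of polynomial length suffice by Lemma 3. So all integer quantifiers can be restricted to strings of polynomial length. The relations on data that the formula uses, such as "$\Psi$ passes $\tau$", are decidable in polynomial time.

Strings of polynomial length can be represented by relations on the ordered number sort. By the theorem of Fagin and Stockmeyer, every predicate on such strings in the polynomial hierarchy is second-order definable within that sort. For a second-order graph property we can therefore write "there is a matrix $A$ that is isomorphic to the graph and has the property". The empty graph is treated separately. □

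**Corollary 3 (Definable orders).** *Let $\mathcal C$ be a class of finite simple graphs. The following are equivalent.*

1. *One formula of Definition 1, with parameters, defines a linear order on each graph in $\mathcal C$.*
2. *For some $r$, each graph in $\mathcal C$ has an assignment of $r$ colours to its nodes that only the identity automorphism preserves.*

*Proof.* An automorphism that preserves the parameters preserves the defined order, and so is the identity. This gives 2 from 1.

Conversely, code the $r$ colours by parameters. For a node $v$, enrich the adjacency matrix by these colours and by a flag for $v$. By Theorem 1, the least datum isomorphic to this matrix is a definable function of $v$. By 2, it is injective. Order the nodes by its values. □

## 6 Proof Calculus

An *assertion* is a formula whose free variables are integer variables. Programs do not change these variables. For a command $P$ and an assertion $c$, consider the following properties of a graph:

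- it is a result of $P$ on some graph satisfying $c$;
- $P$ has a result on it;
- $P$ can fail on it.

By Section 2 and Theorem 2 these are arithmetical and invariant. So we can construct assertions $\mathrm{Slp}(c,P)$, $\mathrm{Success}(P)$ and $\mathrm{Fail}(P)$ that express them. In [1], the first two are constructed for loop-free programs and the third for iteration commands. Here $P$ is arbitrary.

The loop rule of [1] has a semantic premise about `break`. We replace it by a second postcondition, as is customary for jumps [20].

**Definition 10 (Partial correctness).** The judgement $\{c\}\,P\,\{d;e\}$ is *valid* if, for all values of the free variables and all graphs satisfying $c$, every result of $P$ satisfies $d$ and every break result satisfies $e$. For a program, $\{c\}\,P\,\{d\}$ abbreviates $\{c\}\,P\,\{d;\mathsf{false}\}$. □

**Definition 11 (Proof rules).** The calculus SET has the following rules, which adapt those of [1].

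$$[\text{call}]\ \ \{c\}\,\mathcal R\,\{\mathrm{Slp}(c,\mathcal R);e\}\qquad\qquad[\text{break}]\ \ \{c\}\,\mathtt{break}\,\{d;c\}$$

$$[\text{comp}]\ \frac{\{c\}P\{c';e\}\quad\{c'\}Q\{d;e\}}{\{c\}\,P;Q\,\{d;e\}}\qquad[\text{or}]\ \frac{\{c\}P\{d;e\}\quad\{c\}Q\{d;e\}}{\{c\}\,P\ \mathtt{or}\ Q\,\{d;e\}}$$

$$[\text{if}]\ \frac{\{c\wedge\mathrm{Success}(C)\}P\{d;e\}\quad\{c\wedge\mathrm{Fail}(C)\}Q\{d;e\}}{\{c\}\ \mathtt{if}\ C\ \mathtt{then}\ P\ \mathtt{else}\ Q\ \{d;e\}}$$

$$[\text{try}]\ \frac{\{c\}C\{c';\mathsf{false}\}\quad\{c'\}P\{d;e\}\quad\{c\wedge\mathrm{Fail}(C)\}Q\{d;e\}}{\{c\}\ \mathtt{try}\ C\ \mathtt{then}\ P\ \mathtt{else}\ Q\ \{d;e\}}$$

$$[\text{alap}]\ \frac{\{c\}P\{c;d\}}{\{c\}\,P!\,\{(c\wedge\mathrm{Fail}(P))\vee d;\ e\}}$$

$$[\text{cons}]\ \frac{c\Rightarrow c'\quad\{c'\}P\{d';e'\}\quad d'\Rightarrow d\quad e'\Rightarrow e}{\{c\}P\{d;e\}}\qquad\square$$

## 7 Example: Relating the Output of a 2-Colouring Program to Its Input

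The program

`Main = (init; Colour!)!; if Illegal then unmark!`

of [1] tries to 2-colour a graph and removes the colours if it does not succeed. Let $c$ say that there are no marks and no roots. Let $d$ say that all nodes are red or blue and that distinct adjacent nodes have different marks. The triple proved in [1] is $\{c\}\,\mathtt{Main}\,\{c\vee d\}$. A program that deletes its input would satisfy it too.

By Theorem 2, there is an assertion $U(n)$ saying that the graph becomes isomorphic to $G_n$ when its node marks are erased. The rules of the program change only node marks, so each of them preserves $U(n)$. We can therefore conjoin $U(n)$ to every assertion of the proof in [1] and repeat that proof in SET.

Under $c$, the assertions $U(n)$ and $\mathsf{Iso}(n)$ are equivalent. So [cons] gives
$$\{c\wedge\mathsf{Iso}(n)\}\ \ \mathtt{Main}\ \ \{\mathsf{Iso}(n)\vee(d\wedge U(n))\}.$$
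This says that every result is, up to isomorphism, the input graph or a 2-colouring of it.

## 8 Soundness and Completeness of the Proof Calculus

Completeness is meant in the sense of Cook [6]: all valid implications between assertions may be used in [cons].

**Theorem 3 (Soundness and relative completeness).** *For all GP 2 commands $P$ and assertions $c,d,e$, the judgement $\{c\}P\{d;e\}$ is provable in SET if and only if it is valid.*

*Proof.* For soundness, [cons] preserves validity by definition. The rules other than [cons] and [alap] restate the semantics of their commands. In [alap], the premise ensures that $c$ holds whenever the body is started. The loop returns either such a graph, on which the body can fail, or a break result of the body, which satisfies $d$. The loop itself has no break results.

For completeness, assume that the judgement is valid and use induction on $P$.

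- For a call of $\mathcal R$, the assertion $\mathrm{Slp}(c,\mathcal R)$ implies $d$. For `break`, $c$ implies $e$. Use the axiom and [cons].
- For $P_1;P_2$, the premises of [comp] are valid with $c'=\mathrm{Slp}(c,P_1)$.
- For `or` and `if`, the premises are valid as they stand.
- For `try`, they are valid with $c'=\mathrm{Slp}(c,C)$, because $C$ has no break results.
- For $Q!$, consider the graphs obtained from graphs satisfying $c$ by zero or more executions of $Q$ that end in a result. This property is arithmetical and invariant, so by Theorem 2 an assertion $i$ expresses it. A break result of $Q$ on such a graph is a result of the loop on a graph satisfying $c$. Hence $\{i\}Q\{i;d\}$ is valid, and provable by induction. Moreover, $c$ implies $i$, and $i\wedge\mathrm{Fail}(Q)$ implies $d$. Apply [alap] and [cons]. □

Finally we show that $\mathsf{card}$ cannot be omitted, using the program proposed in [1, Section 7]. The rule `duplicate` marks an unmarked node grey and adds a grey copy of it. The rule `delete` removes two isolated grey nodes with the same label.

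Let $c$ say that all nodes are unmarked, unrooted and isolated, and let $d$ say that the graph is empty. (We exclude roots because the rules do not match them.) After `duplicate!`, each label occurs an even number of times. So the triple $\{c\}\ \mathtt{duplicate!;\,delete!}\ \{d\}$ is valid.

**Theorem 4 (Incompleteness without counting).** *There is no closed formula $i$ without $\mathsf{card}$ such that $\{c\}\,\mathtt{duplicate!}\,\{i\}$ and $\{i\}\,\mathtt{delete!}\,\{d\}$ are both valid. In particular, the calculus SYN of [1] is not relatively complete.*

*Proof.* Let $I_m$ consist of $m$ isolated, unrooted, grey nodes with the empty label. A formula $i$ as in the statement would hold in $I_m$ for even $m$ and fail for odd $m$.

Consider assignments on $I_m$ and $I_{m'}$, reading node variables as singleton sets. Call them *$r$-similar* if they agree on label variables and corresponding cells of their Venn diagrams either have equal size or both have at least $2^{r+1}$ nodes.

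Such assignments satisfy the same atoms without $\mathsf{card}$, since there are no edges and all nodes have the same label, mark and degrees. If two assignments are $(r+1)$-similar, any choice of a label, node or node set on one side can be matched so that they become $r$-similar. For labels take the same value. For nodes and sets, divide each cell correspondingly.

By induction, $r$-similar assignments satisfy the same formulas of depth $r$ without $\mathsf{card}$. So $i$ has the same truth value in all sufficiently large $I_m$, a contradiction.

A proof of the triple in SYN would end with [comp], followed by applications of [cons]. By the soundness of SYN [1], its intermediate assertion would give such a formula $i$. □

## 9 Related Work

The calculi in [2] use extensions of the nested conditions of Habel and Pennemann [17], whose weakest preconditions for loops are infinite formulas. The closest work to ours, besides [1], is the later calculus of Wulandari and Plump [3]. It uses a monadic second-order logic with counting and with sets of both nodes and edges, and is proved sound for a restricted class of programs. The idea of adding sets and cardinalities to GP 2 assertions is theirs.

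The published relative completeness results for GP 2 that we know of concern semantic assertions, as in the calculus SEM of [1] and the extensional incorrectness logic of [4]. Our step from expressiveness to completeness is Cook's [6]. The main contribution of this paper is Theorem 1, and especially the forest model of Lemma 10, which uses no edge sets.

Courcelle [7] showed that edge-set quantifiers can be eliminated from monadic second-order formulas on uniformly sparse graphs; see also [8]. Theorem 2 gives elimination on all graphs, at the price of cardinalities and arithmetic. Blumensath and Courcelle [9] study which graph classes can be ordered in monadic second-order logic with parameters, and obtain characterisations for special classes. Corollary 3 answers the corresponding question for our stronger logic. It does not answer theirs.

The quantifier depth needed to define a graph in first-order logic is surveyed in [11]. By the construction of Cai, Fürer and Immerman [10], it is linear in the worst case even with counting quantifiers. Node sets without counting also need unbounded depth, as the proof of Theorem 4 shows. Corollary 1 shows that the two together reduce the depth to a constant.

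Several ingredients of the proof have precedents.

- Selecting nodes until all rows have few exceptions is related to Zemlyachenko's degree reduction [15].
- The graphs $F_t$ are instances of flipping by a partition, which is used for example in [18].
- Forest models resemble the tree-models of shrub-depth [14], without bounds on height or labels.
- Lemma 2 charges each split to its smaller part, as in Hopcroft's algorithm [19].
- The halving step in Lemma 3 is the standard argument for small witness sets [21].
- The use of the Local Lemma on paths follows work on nonrepetitive colourings [13].

## 10 Conclusion and Future Work

We have shown that node sets, cardinalities and arithmetic determine a finite graph by a single formula, provided that multiplicities of parallel edges are available. This gives a relatively complete partial correctness calculus for GP 2 and allows assertions to relate input and output up to isomorphism. The invariants in the completeness proof use codes of graphs. They show that proofs exist and are not meant to be written by hand.

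Two questions remain open. We have not optimised the constant $q$ of Corollary 1, and we do not know its least value. Also, the proof covers binary relations only, because Lemma 2 needs each row to belong to a single node. It would be interesting to know whether sets of elements and counting also identify hypergraphs and other structures of higher arity.
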